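# Sharp Stability Bounds for Maximum-Entropy Distributions on Matroids and Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum-entropy distribution turns a point of a combinatorial polytope into a random vertex with that mean, but algorithms match the mean only approximately. The best known stability theorem, due to Straszak and Vishnoi, converts an error $\delta$ in the $m$ marginals into a total-variation error of $\mathrm{poly}(m,\log(1/\delta))\sqrt{\delta}$. We determine whether the square root is necessary for spanning trees, matroid bases, and perfect matchings. For spanning trees on $n$ vertices, the $\ell_1$ error is at most $(n-1)\delta$, and this constant is optimal. For the bases of any matroid of rank $r$, it is $O(r^2\delta)$. Both bounds hold up to the boundary of the polytope and do not depend on $m$. For bipartite perfect matchings, the square root cannot be improved, even at bounded degree and far from the boundary. The upper bounds yield a computable stopping rule, a robustness guarantee for maximum likelihood, and a dimension-free correlated rounding for every matroid.

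## 1 Introduction

Let $\mathcal F\subset\mathbb N^m$ be a finite set with at least two elements, let $\mathcal P:=\operatorname{conv}\mathcal F$, and let $w:\mathcal F\to(0,\infty)$ be reference weights. Typically, $\mathcal F$ consists of the indicator vectors of spanning trees, matroid bases, or perfect matchings, and $w\equiv1$. Given marginals $\theta\in\mathcal P$, the *maximum-entropy distribution* $\mu^\theta$ is the unique solution of

$$
\min_{\mu\in\Delta(\mathcal F)}\ D(\mu\|w):=\sum_{\alpha\in\mathcal F}\mu(\alpha)\log\frac{\mu(\alpha)}{w(\alpha)}
\quad\text{subject to}\quad \sum_{\alpha\in\mathcal F}\mu(\alpha)\,\alpha=\theta. \tag{1.1}
$$

These distributions underlie approximation algorithms for the traveling salesman problem [7, 16], fair allocation [8], and counting matroid bases [6].

Since $\mathcal F$ is exponentially large, (1.1) is solved through its dual. The solver returns a vector $y\in\mathbb R^m$, and one samples from $\mu_y(\alpha)\propto w(\alpha)e^{\langle y,\alpha\rangle}$. The marginals of $\mu_y$ are only close to $\theta$. When $\theta$ lies on the relative boundary of $\mathcal P$, no finite $y$ matches them. An analysis carried out for $\mu^\theta$ therefore needs a stability theorem before it applies to the algorithm. Straszak and Vishnoi [24] proved that

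$$
\|\theta-\theta'\|_1\le\delta\quad\Longrightarrow\quad\|\mu^\theta-\mu^{\theta'}\|_1\le \mathrm{poly}\big(m,\log(1/\delta)\big)\sqrt\delta \tag{1.2}
$$

for a class of polytopes that contains all three examples above. For nonuniform weights, their polynomial also depends on $\max_\alpha|\log w(\alpha)|$.

This raises the following question: *is the square root in (1.2) necessary, or is the error linear in $\delta$ with a polynomial constant?* To our knowledge, it has not been resolved even for spanning trees. We show that the error is linear for the bases of one matroid, and that the square root is necessary for the common bases of two.

Our starting point is the error bound with which Liang and Yang [18] control inexact Euclidean projections in Gromov–Wasserstein transport. They regard an arbitrary dual vector as an *exact* solution for a perturbed right-hand side. They then move that right-hand side back along a segment and bound the speed of the solution, uniformly in the point being projected. Problem (1.1) is a projection in relative entropy, and the same plan applies to it. Their constant is a maximum over all column submatrices, and its analogue here can be exponentially large. Our main task is to bound the speed by probabilistic means, or to show that no polynomial bound exists.

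**Contributions.** We obtain three results.

- **The optimal constant for spanning trees.** If the generating polynomial of $w$ is stable and homogeneous of degree $r$, then $\|\mu^\theta-\mu^{\theta'}\|_1\le r\|\theta-\theta'\|_1$ on all of $\mathcal P$. The constant $r$ is best possible already for spanning trees.

- **A linear bound for every matroid.** If the polynomial is only Lorentzian, the same inequality holds with constant $O(r^2)$. This covers all matroids, including those with positively correlated elements.

- **A square-root lower bound for matchings.** For bipartite perfect matchings with $w\equiv1$, a marginal error $\delta$ can move the distribution by $\sqrt\delta/\mathrm{polylog}(1/\delta)$ on a graph of size $\mathrm{polylog}(1/\delta)$. Hence the exponent in (1.2) is optimal.

### 1.1 Related Work

**Maximum-entropy distributions.** Singh and Vishnoi [22] related the computation of $\mu^\theta$ to counting, for marginals away from the boundary. Straszak and Vishnoi [24] removed this restriction by bounding the norm of a nearly optimal dual vector, and deduced (1.2). Their argument passes through relative entropy, which is the source of the square root. Their theorem is used in the improved approximation for metric TSP [16]. Our proofs need no bound on the dual vector.

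**Error bounds for projections.** The exactness of a dual iterate for its own marginals is also familiar from Sinkhorn's algorithm; see, e.g., [13]. Bounds on weighted projections that are uniform in the weights are classical [23]. Proposition 2.1 below is the entropic counterpart of [18, Proposition 2.1], and its finiteness statement is of this classical type.

**Negative dependence and log-concavity.** Spanning trees [14], and more generally measures with stable generating polynomials [10], are negatively associated. General matroids are not [21]. Their basis polynomials are nevertheless Lorentzian [6, 11], and their exchange walks have spectral gap at least $1/r$ [4]. Huh, Schröter and Wang [15] bounded the positive correlation of two elements. Our Lemma B.2 extends a bound of this kind to the numbers of elements in two disjoint sets. The lower bound combines a standard cycle estimate for spatial random permutations [9] with the repeated doubling used to build small complexes with large torsion [20].

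**Notation.** The set of probability distributions on $\mathcal F$ is $\Delta(\mathcal F)$, and $\|\mu-\mu'\|_1$ is twice the total-variation distance. A random element of $\mathcal F$ is denoted by $X$, and $X(S):=\sum_{e\in S}X_e$. We write $x_\pm:=\max\{\pm x,0\}$ and $\mathcal V:=\operatorname{span}(\mathcal P-\mathcal P)$. An integer random variable is *log-concave* if its mass function is log-concave and has no internal zeros. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2 A Residual Error Bound for Maximum-Entropy Distributions

Put $Z(y):=\sum_\alpha w(\alpha)e^{\langle y,\alpha\rangle}$, and let $\theta(y)$ and $\Sigma(y)$ be the mean and covariance matrix of $\mu_y$. The dual of (1.1) minimizes $\log Z(y)-\langle\theta,y\rangle$. Its gradient is the marginal residual $\theta(y)-\theta$.

**Exactness of dual iterates.** Every $\mu\in\Delta(\mathcal F)$ satisfies

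$$
D(\mu\|w)=D(\mu\|\mu_y)+\langle y,\mathbb E_\mu X\rangle-\log Z(y).
$$

Hence $\mu_y=\mu^{\theta(y)}$ for every $y$. The next proposition uses this identity to reduce stability to an inequality for a single linear statistic. The proofs for this section are in Appendices A–C.

**Proposition 2.1 (Error bound for an inexact dual solution).** *For $\kappa\ge0$, the following are equivalent.*

1. ***(Stability)*** *$\|\mu^\theta-\mu^{\theta'}\|_1\le\kappa\|\theta-\theta'\|_1$ for all $\theta,\theta'\in\mathcal P$.*
2. ***(Residual bound)*** *$\|\mu_y-\mu^\theta\|_1\le\kappa\|\theta(y)-\theta\|_1$ for all $y\in\mathbb R^m$ and $\theta\in\mathcal P$.*
3. ***(Speed bound)*** *For all $y,u\in\mathbb R^m$,*

$$
\mathbb E_{\mu_y}\big|\langle u,X-\theta(y)\rangle\big|\le\kappa\,\|\Sigma(y)u\|_1. \tag{2.1}
$$

*The least such constant, denoted by $\kappa(w)$, is at most $2/\operatorname{sep}(\mathcal F)$. Here $\operatorname{sep}(\mathcal F)$ is the least $\ell_1$ distance between two disjoint polytopes with vertices in $\mathcal F$.*

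**Remark 2.1 (The size of the constant).** On each fixed instance the error is thus linear in $\delta$. This alone does not improve (1.2), because $\operatorname{sep}(\mathcal F)$ can be exponentially small for $0/1$ vectors [1]. What matters is whether $\kappa(w)$ is polynomial.

We first treat matroids. Let $h_w(z):=\sum_\alpha w(\alpha)z^\alpha$. This polynomial is *stable* if it has no zero whose coordinates all lie in the open upper half-plane. A homogeneous polynomial of degree $r$ with nonnegative coefficients is *Lorentzian* if its support is M-convex and each partial derivative of order $r-2$ is a quadratic form with at most one positive eigenvalue. Spanning-tree polynomials are stable [10], and basis polynomials of matroids are Lorentzian [6, 11].

**Theorem 2.1.** *Suppose that $h_w$ is homogeneous of degree $r\ge1$.*

1. ***(Stable weights)*** *If $h_w$ is stable, then $\kappa(w)\le r$.*
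2. ***(Optimality of the constant)*** *For each $r$, there is a multigraph on $r+1$ vertices whose spanning trees, with $w\equiv1$, satisfy $\kappa(w)=r$.*
3. ***(Lorentzian weights)*** *If $h_w$ is Lorentzian, then $\kappa(w)\le Cr^2$ for an absolute constant $C$. In particular, this holds for the bases of every matroid of rank $r$.*

The proof writes $\langle u,X\rangle$ as the sum of the $r$ order statistics of $u$ on the random basis. In the stable case these are positively dependent, and each is controlled by one level set of $u$. In the Lorentzian case they can partly cancel. We then bound their typical fluctuations through the spectral gap, and show that their rare large fluctuations contribute with the correct sign.

**Remark 2.2 (Families without a fixed size).** Homogenizing $h_w$ adds one coordinate and at most doubles $\|\theta-\theta'\|_1$. It preserves stability when the coefficients are nonnegative [10], so $\kappa(w)\le2r$ for every stable $h_w$ of total degree $r$. This includes determinantal processes with symmetric kernels. The independent-set polynomial of a matroid, homogenized to degree $m$, is Lorentzian [5, 11], so independent sets satisfy $\kappa(w)=O(m^2)$.

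Perfect matchings of a bipartite graph are the common bases of two partition matroids. Their polytope has a totally unimodular description, so one might expect Theorem 2.1 to extend to them. The next result shows that it does not.

**Theorem 2.2.** *Let $\mathcal F$ be the set of perfect matchings of a bipartite graph, and let $w\equiv1$. There are absolute constants $c,C>0$ for which the following hold.*

1. ***(Instability in the interior)*** *For every $k\ge1$, there is a bipartite graph of maximum degree $5$ with $n\le30k^3$ vertices on each side, and there are $\theta,\theta'\in\mathcal P$ with $\min_e\theta_e\ge1/100$, such that*

$$
\|\theta-\theta'\|_1\le\delta_k:=3n^34^{-k},\qquad \|\mu^\theta-\mu^{\theta'}\|_1\ge c\,n^{-7/2}\sqrt{\delta_k}.
$$

2. ***(Optimality of the square root)*** *For every $\delta\in(0,1/2]$ and every integer $N\ge C\log^3(1/\delta)$, there are doubly stochastic $N\times N$ matrices $\theta,\theta'$ whose maximum-entropy distributions on permutations satisfy*

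$$
\|\theta-\theta'\|_1\le\delta,\qquad\|\mu^\theta-\mu^{\theta'}\|_1\ge\frac{c\sqrt\delta}{\log^{11}(1/\delta)}.
$$

*Consequently, $\sqrt\delta$ in (1.2) cannot be replaced by $\delta^{1/2+\gamma}$ for any fixed $\gamma>0$.*

## 3 Applications

In this section, $\mathcal F$ is the set of bases of a matroid of rank $r$ and $w\equiv1$, unless matchings are mentioned. We write $\kappa:=\kappa(w)$, so that $\kappa=O(r^2)$ in general and $\kappa\le r$ for spanning trees.

### 3.1 A stopping rule for dual solvers

By Proposition 2.1, the test $\|\theta(y)-\theta\|_1\le\varepsilon/\kappa$ certifies $\|\mu_y-\mu^\theta\|_1\le\varepsilon$. It is valid for every solver, even when the dual optimum is not attained.

For spanning trees on $n$ vertices, the algorithm of [7] guarantees $\theta_e(y)\le(1+\varepsilon)\theta_e$ for every edge. Both marginal vectors sum to $n-1$, so their distance is at most $2(n-1)\varepsilon$. Therefore

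$$
\|\mu_y-\mu^\theta\|_1\le2(n-1)^2\varepsilon.
$$

For general matroids, marginals are estimated by sampling. The empirical mean of $N$ independent samples has expected $\ell_1$ error at most $\sqrt{mr/N}$. Thus $O(mr^5\varepsilon^{-2})$ samples estimate the residual to the precision that the test needs, with probability $0.99$. Using the same estimator with (1.2) gives a dependence of $\varepsilon^{-4}$.

### 3.2 Maximum likelihood under misspecification

Let $\nu\in\Delta(\mathcal F)$ be arbitrary, with mean $\theta$. Its maximum-likelihood fit in the closure of $\{\mu_y\}$ is $\mu^\theta$. Since $\|\theta-\theta(y)\|_1\le r\|\nu-\mu_y\|_1$, we obtain

$$
\|\mu^\theta-\nu\|_1\le(1+r\kappa)\inf_y\|\mu_y-\nu\|_1.
$$

So maximum likelihood is within a factor $O(r^3)$ of the best total-variation fit, and within $1+r^2$ for spanning trees.

No polynomial factor is possible for matchings. In Theorem 2.2(1), take $k$ large and put $\varepsilon:=100\delta_k$. The matrix $\theta+(\theta'-\theta)/\varepsilon$ is doubly stochastic and supported on the graph, so it is the mean of some $\nu'\in\Delta(\mathcal F)$. The mixture $(1-\varepsilon)\mu^\theta+\varepsilon\nu'$ has mean $\theta'$. A contamination of size $\varepsilon$ therefore moves the fit by $\Omega(n^{-7/2}\sqrt\varepsilon)$.

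### 3.3 Correlated rounding

A correlated rounding uses shared randomness to assign to each $\theta\in\mathcal P$ a basis $B(\theta)$ with mean $\theta$. For uniform matroids, Naor et al. [19] obtained an expected symmetric difference of $O(\log r)\|\theta-\theta'\|_1$, and the factor was reduced to a constant in [2]. Theorem 2.1 gives a bound independent of $m$ for every matroid.

We use the standard exponential-clock coupling [3, 17]. Draw independent unit exponentials $(E_\alpha)_{\alpha\in\mathcal F}$, and let $B(\theta)$ minimize $E_\alpha/\mu^\theta(\alpha)$. Then $B(\theta)$ has law $\mu^\theta$. Two such outputs differ with probability at most twice the total-variation distance of their laws [3]. Hence

$$
\mathbb P\big(B(\theta)\ne B(\theta')\big)\le\kappa\|\theta-\theta'\|_1\qquad\text{for all }\theta,\theta'\in\mathcal P.
$$

This is an existence statement, since the scheme uses one clock for each basis.

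## 4 Conclusions

We determined the stability exponent of maximum-entropy distributions for three basic families. With polynomial constants, it is $1$ for spanning trees and matroid bases, and $1/2$ for bipartite perfect matchings. For stable weights we also found the exact worst-case constant. All three upper and lower analyses concern the speed of the distribution as its marginals move, the quantity singled out by the error-bound argument of [18].

Some questions remain. For Lorentzian weights, our bounds place the worst-case constant between $r$ and $O(r^2)$, and we have not closed this gap. We have not optimized the logarithmic factors in Theorem 2.2. It would also be useful to implement the rounding of Section 3.3 in polynomial time.

## A Proof of Proposition 2.1

We use the standard facts that $\Sigma(y)$ has range $\mathcal V$, and that $y\mapsto\theta(y)$ is a diffeomorphism from $\mathcal V$ onto $\operatorname{ri}\mathcal P$ [12]. Direct differentiation gives

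$$
\frac{d}{ds}\Big|_{s=0}\mu_{y+su}(\alpha)=\mu_y(\alpha)\langle u,\alpha-\theta(y)\rangle,\qquad
\frac{d}{ds}\Big|_{s=0}\theta(y+su)=\Sigma(y)u. \tag{A.1}
$$

Statement 1 implies Statement 2 because $\mu_y=\mu^{\theta(y)}$. To get Statement 3 from Statement 2, take $\theta=\theta(y+su)$, divide by $s$, and let $s\downarrow0$.

Assume Statement 3, and first let $\theta,\theta'\in\operatorname{ri}\mathcal P$. There is a smooth curve $y(s)$ with $\theta(y(s))=\theta+s(\theta'-\theta)$ for $s\in[0,1]$. It satisfies $\Sigma(y(s))\dot y(s)=\theta'-\theta$. By (A.1) and (2.1),

$$
\Big\|\frac{d}{ds}\mu_{y(s)}\Big\|_1\le\kappa\|\theta'-\theta\|_1,
$$

and integration proves Statement 1 on $\operatorname{ri}\mathcal P$.

For general $\theta\in\mathcal P$, fix $\bar\theta\in\operatorname{ri}\mathcal P$ and put $\theta_s:=(1-s)\theta+s\bar\theta$. By optimality and convexity,

$$
D(\mu^{\theta_s}\|w)\le(1-s)D(\mu^\theta\|w)+sD(\mu^{\bar\theta}\|w).
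$$

Every limit point of $\mu^{\theta_s}$ as $s\downarrow0$ is therefore feasible and optimal in (1.1). Thus $\mu^{\theta_s}\to\mu^\theta$, and the inequality extends to $\mathcal P$.

For the last assertion, let $f:=\langle u,X-\theta(y)\rangle$ and assume $f\not\equiv0$. Since $\mathbb Ef_+=\mathbb Ef_-=\frac12\mathbb E|f|$,

$$
\Sigma(y)u=\mathbb E[fX]=\tfrac12\mathbb E|f|\,(x^+-x^-),\qquad x^\pm:=\frac{\mathbb E[f_\pm X]}{\mathbb Ef_\pm}.
$$

The points $x^+$ and $x^-$ lie in the convex hulls of $\{\alpha\in\mathcal F:f(\alpha)>0\}$ and $\{\alpha\in\mathcal F:f(\alpha)<0\}$. These hulls are disjoint, so $\|x^+-x^-\|_1\ge\operatorname{sep}(\mathcal F)$. $\square$

## B Proof of Theorem 2.1

Call a distribution stable or Lorentzian when its generating polynomial is. We use the following published results.

- **(F1)** Both classes are preserved by positive rescaling of variables and by polarization. Lorentzian polynomials are also preserved by identifying variables [10, 11].
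- **(F2)** A stable distribution on $\{0,1\}^m$ is negatively associated: increasing functions of disjoint sets of coordinates have nonpositive covariance [10, Theorem 4.9].
- **(F3)** The coefficients of a bivariate Lorentzian polynomial form a log-concave sequence without internal zeros [11]. By (F1), every count $X(S)$ is therefore log-concave under a Lorentzian distribution.
- **(F4)** Let $X$ be a random $r$-set with a Lorentzian law. Delete a uniformly chosen element to get $J$, and let $X'$ be an independent copy of $X$ conditionally on $J$. This walk has spectral gap at least $1/r$ [4, Theorem 1.1], since homogeneous polynomials are Lorentzian exactly when they are strongly log-concave [11].

In the setting of (F4), put $\mathcal E(G):=\frac12\mathbb E(G(X)-G(X'))^2=\mathbb E\operatorname{Var}(G\mid J)$. Then

$$
\mathcal E(G)\le\operatorname{Var}G\le r\,\mathcal E(G). \tag{B.1}
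$$

**Lemma B.1 (Second moment of a log-concave variable).** *If $Y$ is log-concave, $R\ge1$, and $\mathbb P(|Y|\le R)\ge1/4$, then $\mathbb EY^2=O(R^2)$.*

*Proof.* Some integer $y_0\in[-R,R]$ has mass $q\ge1/(12R)$. Put $d:=\lceil2/q\rceil$. Each of $y_0\pm d$ has mass at most $q/2$, since otherwise $d+1$ consecutive integers would each have mass above $q/2$. Log-concavity then gives $\mathbb P(Y=y_0\pm x)\le q2^{-x/d}$ for $x\ge d$. Hence $\mathbb E(Y-y_0)^2=O(d^2+qd^3)=O(R^2)$. $\square$

**Lemma B.2 (Correlation with a nearly constant count).** *Let $X$ have a Lorentzian law, let $A,B\subseteq[m]$ be disjoint, and let $a_0,b_0$ be integers. Put $a:=X(A)-a_0$ and $b:=X(B)-b_0$. If $\varepsilon:=\mathbb P(a\ne0)\le1/8$, then*

$$
\mathbb E|a|\le8\varepsilon,\qquad \mathbb E(ab)_+\le K\varepsilon\,\mathbb E|b|,
$$

*where $K$ is an absolute constant.*

*Proof.* The ratios $\mathbb P(a=\pm1)/\mathbb P(a=0)$ are at most $2\varepsilon$. By (F3),

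$$
\mathbb P(a=i)\le(2\varepsilon)^{|i|}\qquad(i\ne0). \tag{B.2}
$$

Summing gives $\mathbb E|a|\le8\varepsilon$ and $\mathbb E[a^2;|a|\ge2]=O(\varepsilon^2)$. Let $\eta:=\mathbb P(b\ne0)$ and $W:=\mathbb E|b|\ge\eta$.

*Case 1: $\eta\le1/8$.* Write $p(i,j):=\mathbb P(a=i,b=j)$. We first show that

$$
p(i,j)\,p(i+1,j+1)\le2\,p(i+1,j)\,p(i,j+1). \tag{B.3}
$$

Assume that the left side is positive, and put $l:=r-(a_0+i)-(b_0+j)\ge2$. In the generating polynomial of $X$, set the variables in $A$, in $B$, and outside $A\cup B$ equal to $z_1$, $z_2$, and $z_3$, respectively. Apply $\partial_1^{a_0+i}\partial_2^{b_0+j}\partial_3^{l-2}$, and let $Q$ be the Hessian of the resulting quadratic form. It has nonnegative entries and at most one positive eigenvalue, and $Q_{33}>0$. For $x=(s,1/s,0)$ with $s>0$, the reverse Cauchy–Schwarz inequality gives

$$
(sQ_{13}+Q_{23}/s)^2\ge(x^\top Qx)\,Q_{33}\ge2Q_{12}Q_{33}.
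$$

Taking the infimum over $s$ yields $Q_{12}Q_{33}\le2Q_{13}Q_{23}$. After cancelling factorials, this is (B.3) with constant $2(l-1)/l$.

An M-convex set in three coordinates is described by interval constraints on the coordinates. Thus the support of $p$ is described by interval constraints on $i$, $j$, and $i+j$. If it contains two coordinatewise comparable points, it contains the whole rectangle between them. We may therefore multiply (B.3) along a strip and cancel, obtaining

$$
p(0,0)\,p(1,j)\le2^jp(1,0)\,p(0,j)\qquad(j\ge1).
$$

Now $p(0,0)\ge3/4$, and (B.2) holds for $b$ with $\eta$ in place of $\varepsilon$. Hence

$$
p(1,j)\le2\varepsilon(4\eta)^j,\qquad p(i,1)\le2\eta(4\varepsilon)^i\qquad(i,j\ge1),
$$

where the second bound follows by exchanging $A$ and $B$. For $i,j\ge2$, the geometric mean of the two marginal bounds gives $p(i,j)\le(2\varepsilon)^{i/2}(2\eta)^{j/2}$. Summing, we get $\sum_{i,j\ge1}ij\,p(i,j)=O(\varepsilon\eta)$. The quadrant $i,j\le-1$ is treated in the same way, using strips whose upper corner is $(0,0)$. Thus $\mathbb E(ab)_+=O(\varepsilon W)$.

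*Case 2: $\eta>1/8$.* Put $R:=8W\ge1$. Markov's inequality gives $\mathbb P(a=0,|b|\le R)\ge3/4$. By Lemma B.1, $\mathbb Eb^2=O(W^2)$, so Cauchy–Schwarz yields

$$
\mathbb E\big[|ab|;|a|\ge2\big]=O(\varepsilon W).
$$

Suppose that $\mathbb P(a=1)>0$. Let $\mathbb P'$ be the law proportional to $e^{\lambda a}\mathbb P$, where $\lambda>0$ is chosen so that $\mathbb P'(a=1)=\frac12\mathbb P'(a=0)$. This law is Lorentzian by (F1), and $\mathbb P'(a=-1)\le\frac12\mathbb P'(a=0)$. Log-concavity then gives $\mathbb P'(a=0)\ge1/3$ and $\mathbb P'(a=1)\ge1/6$.

The conditional laws given $a$ are the same under $\mathbb P$ and $\mathbb P'$. In particular, $\mathbb P'(|b|\le R)\ge\frac13\cdot\frac34=\frac14$. Since $b$ is log-concave under $\mathbb P'$, Lemma B.1 gives

$$
\mathbb E\big[|b|\bigm| a=1\big]\le6\,\mathbb E'|b|=O(W).
$$

Hence $\mathbb E[|ab|;a=1]=O(\varepsilon W)$. The event $a=-1$ is treated with $\lambda<0$. Adding the three contributions finishes the proof. $\square$

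**Proof of Theorem 2.1.** We verify (2.1). Fix $y$ and $u$, let $X\sim\mu_y$, and put

$$
f:=\langle u,X-\theta(y)\rangle,\qquad\rho:=\|\Sigma(y)u\|_1.
$$

By (F1), $\mu_y$ is stable or Lorentzian whenever $h_w$ is.

We may assume that $X\in\{0,1\}^m$. Indeed, polarization replaces each coordinate $e$ by $r$ copies and selects a uniformly random subset of $X_e$ of them. Give every copy the value $u_e$. Then $f$ is unchanged, and each copy has covariance $\operatorname{Cov}(X_e,f)/r$ with $f$, so $\rho$ is unchanged too.

Let $U_1\ge\dots\ge U_r$ be the values of $u$ on the random set $X$. For $t\in\mathbb R$, put $S_t:=\{e:u_e>t\}$ and $N_t:=X(S_t)$. Then

$$
\langle u,X\rangle=\sum_jU_j,\qquad N_t=\sum_j\mathbf 1\{U_j>t\},\qquad U_j>t\iff N_t\ge j.
$$

The entries of $\Sigma(y)u$ sum to zero, because $X([m])=r$. Hence

$$
\operatorname{Cov}(N_t,f)=\sum_{e\in S_t}(\Sigma(y)u)_e\le\frac\rho2\qquad\text{for all }t. \tag{B.4}
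$$

**Statement 1.** Let $s\le t$. The event $\{U_l>t\}$ is increasing in the coordinates in $S_t$. The event $\{U_i>s\}=\{X([m]\setminus S_s)\le r-i\}$ is decreasing in the coordinates outside $S_s$. These two sets of coordinates are disjoint. By (F2),

$$
\operatorname{Cov}\big(\mathbf 1\{U_i>s\},\mathbf 1\{U_l>t\}\big)\ge0\qquad\text{for all }i,l.
$$

By symmetry, this also holds when $s>t$. Integrating over $t$ gives $\operatorname{Cov}(\mathbf 1\{U_i>s\},U_l)\ge0$.

Fix $j$ and take $s=\mathbb EU_j$. Then (B.4) yields

$$
\frac\rho2\ge\sum_{i,l}\operatorname{Cov}\big(\mathbf 1\{U_i>s\},U_l\big)\ge\operatorname{Cov}\big(\mathbf 1\{U_j>s\},U_j\big)=\frac12\,\mathbb E|U_j-\mathbb EU_j|.
$$

Summing over $j$ gives $\mathbb E|f|\le r\rho$.

**Statement 2.** Take vertices $0,1,\dots,r$, spokes $s_i=\{0,i\}$ for $1\le i\le r$, and further edges $e_i=\{i,i+1\}$ for $0\le i\le r$, where vertex $r+1$ means vertex $0$. Let $y=0$ on the spokes and $y=\log\varepsilon$ on the other edges. Put $u_{s_i}=2i-1$ and $u_{e_i}=2i$. In this paragraph, $r$ is fixed and $\varepsilon\downarrow0$.

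The star has probability $1-O(\varepsilon)$. Exactly $2r$ trees contain one non-spoke edge. They arise by replacing $s_i$ with $e_{i-1}$ or $e_i$, which changes $\langle u,X\rangle$ by $-1$ or $+1$, respectively. Each has probability $\varepsilon+O(\varepsilon^2)$, and the remaining trees have total probability $O(\varepsilon^2)$. Therefore $\mathbb E|f|=2r\varepsilon+O(\varepsilon^2)$, while

$$
\Sigma(y)u=\varepsilon\sum_{i=1}^r(\mathbf 1_{e_i}-\mathbf 1_{e_{i-1}})+O(\varepsilon^2)=\varepsilon(\mathbf 1_{e_r}-\mathbf 1_{e_0})+O(\varepsilon^2).
$$

Thus $\mathbb E|f|/\rho\to r$. Together with Statement 1, this gives $\kappa(w)=r$.

**Statement 3.** Let $t_j$ be the smallest median of $U_j$, so that $t_1\ge\dots\ge t_r$. Define

$$
n_t:=\#\{j:t_j>t\},\qquad\xi_t:=N_t-n_t,\qquad W_t:=\mathbb E|\xi_t|.
$$

Both $(U_j)$ and $(t_j)$ are sorted, so

$$
|\xi_t|=\sum_j\big|\mathbf 1\{U_j>t\}-\mathbf 1\{t_j>t\}\big|,\qquad
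\Phi:=\int_{\mathbb R}W_t\,dt=\sum_j\mathbb E|U_j-t_j|. \tag{B.5}
$$

If $\Phi=0$, then $f=0$. Otherwise, set

$$
M:=2(K+8),\qquad\ell:=M\Phi,\qquad I:=\bigcup_j[t_j-\ell,t_j+\ell],
$$

and split the statistic into two parts:

$$
F_1:=\int_I\xi_t\,dt,\qquad F_2:=\int_{\mathbb R\setminus I}\xi_t\,dt,\qquad
\sigma^2:=\operatorname{Var}F_1,\qquad\tau:=\int_{\mathbb R\setminus I}W_t\,dt.
$$

Since $F_1+F_2$ differs from $f$ by a constant,

$$
\mathbb E|f|\le\sigma+2\tau. \tag{B.6}
$$

*Step 1: the two parts are positively correlated.* Fix $t\notin I$. If $\xi_t\ne0$, then $|U_j-t_j|>\ell$ for some $j$. Markov's inequality and (B.5) give

$$
\varepsilon_t:=\mathbb P(\xi_t\ne0)\le\Phi/\ell\le1/8.
$$

For $s\le t$, apply Lemma B.2 with $A=S_t$, $B=[m]\setminus S_s$, and $(a,b)=(\xi_t,-\xi_s)$. For $s>t$, apply it with $A=[m]\setminus S_t$, $B=S_s$, and $(a,b)=(-\xi_t,\xi_s)$. In both cases, $W_t\le8\varepsilon_t$ and $\mathbb E(\xi_s\xi_t)_-\le K\varepsilon_tW_s$. Consequently,

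$$
\operatorname{Cov}(\xi_s,\xi_t)\ge\mathbb E(\xi_s\xi_t)_+-(K+8)\varepsilon_tW_s. \tag{B.7}
$$

Let $j:=n_t$. If $j<r$, the interval $(t_{j+1},t_{j+1}+\ell)$ lies in $I$ and to the left of $t$. On it, $n_s=j$ and hence $\xi_s\ge\xi_t$. Thus $\mathbb E(\xi_s\xi_t)_+\ge\mathbb P(\xi_t>0)$ there. If $j=r$, then $\mathbb P(\xi_t>0)=0$.

Likewise, if $j>0$, the interval $(t_j-\ell,t_j)$ lies in $I$ and to the right of $t$. On it, $\xi_s\le\xi_t$, so $\mathbb E(\xi_s\xi_t)_+\ge\mathbb P(\xi_t<0)$. If $j=0$, then $\mathbb P(\xi_t<0)=0$.

Integrating (B.7) over $s\in I$ now gives

$$
\operatorname{Cov}(F_1,\xi_t)\ge\ell\varepsilon_t-(K+8)\Phi\varepsilon_t=\frac{\ell\varepsilon_t}{2}\ge\frac{\ell W_t}{16}.
$$

Hence $\operatorname{Cov}(F_1,F_2)\ge\ell\tau/16$. The set $I$ has length at most $2r\ell$, so (B.4) yields

$$
\sigma^2+\frac{\ell\tau}{16}\le\operatorname{Cov}(F_1,f)=\int_I\operatorname{Cov}(N_s,f)\,ds\le r\ell\rho.
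$$

In particular,

$$
\tau\le16r\rho,\qquad\sigma^2\le Mr\rho\,\Phi. \tag{B.8}
$$

*Step 2: the first part cannot cancel too much.* Let $\varphi(x)$ be the length of $I\cap(-\infty,x)$, and put $Y_j:=\varphi(U_j)-\varphi(t_j)$. Then $F_1=\sum_jY_j$, and $\int_IW_t\,dt=\sum_j\mathbb E|Y_j|$ by (B.5). Since $\varphi$ is nondecreasing, $0$ is a median of $Y_j$. Thus $\mathbb E|Y_j|\le(\operatorname{Var}Y_j)^{1/2}$.

When one element of $X$ is exchanged for another, all order statistics move weakly in the same direction. The increments of the $Y_j$ therefore have a common sign, which gives $\sum_j\mathcal E(Y_j)\le\mathcal E(F_1)$. By Cauchy–Schwarz and (B.1),

$$
\Phi-\tau\le\Big(r\sum_j\operatorname{Var}Y_j\Big)^{1/2}\le r\,\mathcal E(F_1)^{1/2}\le r\sigma. \tag{B.9}
$$

Combining (B.8) and (B.9), we obtain $\sigma^2\le Mr^2\rho\,\sigma+16Mr^2\rho^2$. Hence $\sigma\le(Mr^2+4\sqrt M\,r)\rho$. By (B.6),

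$$
\mathbb E|f|\le\big(Mr^2+4\sqrt M\,r+32r\big)\rho,
$$

which proves Statement 3. $\square$

## C Proof of Theorem 2.2

**Statement 1.** We construct a graph, find a small eigenvalue of the covariance matrix, and tilt the distribution along its eigenvector.

*Step 1: the graph.* Put $L:=4k+1$ and $T:=kL$. For $1\le i\le T$, let $a_i:=2$ if $L$ divides $i$, and $a_i:=1$ otherwise. Let $H$ have vertices $(i,x)$ with $0\le i\le T$ and $x\in\mathbb Z_L$. We call $i$ the *level* and $\lfloor i/L\rfloor$ the *block* of the vertex. The edges are:

- *horizontal edges* joining $(i,x)$ and $(i,x+1)$;
- *vertical edges* joining $(i-1,x)$ and $(i,a_ix)$;
- *rungs* joining $(T,x)$ and $(T,-x)$, for $1\le x\le2k-1$.

Since $L$ is odd, the vertical edges between consecutive levels form a perfect matching. Thus $H$ has maximum degree $4$. It has $n=(T+1)L$ vertices, and $30\le n\le30k^3$.

Let $G$ be the bipartite graph on two copies of $V(H)$, with an edge $vv'$ whenever $v'=v$ or $v'$ is adjacent to $v$ in $H$. It has maximum degree $5$. Its perfect matchings are the permutations $\pi$ that send each vertex to itself or to a neighbor. Define

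$$
\mu(\pi)\propto8^{-\#\{v:\pi(v)\ne v\}}.
$$

This distribution has the form $\mu_y$, so $\mu=\mu^\theta$ for its mean $\theta$. Let $\Sigma$ be its covariance matrix.

Below, a *cycle* is a simple directed cycle of $H$ of length at least $2$. For a cycle $\Gamma$ and $u\in\mathbb R^{E(G)}$, put

$$
u(\Gamma):=\sum_{(v,v')\in\Gamma}(u_{vv'}-u_{vv}).
$$

Then $\langle u,\pi-\mathrm{id}\rangle$ is the sum of $u(\Gamma)$ over the cycles of $\pi$. Replacing a cycle by fixed points is a bijection onto the permutations that fix its vertices. Therefore

$$
\mu(\Gamma\text{ is a cycle of }\pi)=8^{-|\Gamma|}\,\mu(\pi\text{ fixes every vertex of }\Gamma). \tag{C.1}
$$

At most $4^{l-1}$ cycles of length $l$ pass through a given vertex $v$. Summing (C.1) gives

$$
\mu(v\text{ lies on a cycle of }\pi\text{ of length at least }l)\le2^{-l-1}\qquad(l\ge2). \tag{C.2}
$$

In particular, each vertex is fixed with probability at least $7/8$. Applying (C.1) to cycles of length $2$ shows that $\theta_e\ge\frac34\cdot8^{-2}>1/100$ for every edge $e$ of $G$.

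*Step 2: a small eigenvalue.* Define $u^0$ to be $\pm2^{-\lfloor i/L\rfloor}$ on the edge from $(i,x)$ to $(i,x\pm1)$, and $0$ on all other edges of $G$. A cycle $\Gamma$ of length at most $2k$ lies within two consecutive blocks, say $j-1$ and $j$.

If $\Gamma$ meets level $T$, then $|u^0(\Gamma)|\le2^{1-k}|\Gamma|$. Otherwise, $\Gamma$ uses no rung. Label $(i,x)$ by $2x\in\mathbb Z_L$ in block $j-1$ and by $x$ in block $j$. Along an arc $(v,v')$ of $\Gamma$, the label changes by $2^ju^0_{vv'}\in\{0,\pm1,\pm2\}$. So $2^ju^0(\Gamma)$ is a multiple of $L$ of absolute value at most $4k<L$, and $u^0(\Gamma)=0$.

It follows that $|\langle u^0,\pi\rangle|\le2^{1-k}n$ unless $\pi$ has a cycle longer than $2k$. By (C.2), this exception has probability at most $n4^{-k-1}$. Since always $|\langle u^0,\pi\rangle|\le n$,

$$
\langle u^0,\Sigma u^0\rangle\le4n^24^{-k}+n^34^{-k-1}\le n^34^{-k}.
$$

The permutation $\pi_0$ that rotates level $0$ by one step satisfies $\langle u^0,\pi_0-\mathrm{id}\rangle=L$ and $\|\pi_0-\mathrm{id}\|_2=\sqrt{2L}$. Hence the projection of $u^0$ onto $\mathcal V$ has norm at least $1$. By the Rayleigh principle, there is $u\in\mathcal V$ with

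$$
\|u\|_2=1,\qquad\Sigma u=\lambda u,\qquad0<\lambda\le n^34^{-k}. \tag{C.3}
$$

*Step 3: a short cycle detects the eigenvector.* Let $\eta:=\max\{|u(\Gamma)|:|\Gamma|\le5\}$. We claim that

$$
\eta\ge2^{-k-2}n^{-3/2}. \tag{C.4}
$$

Put $\omega(v,v'):=u_{vv'}-u_{vv}$. The cycles of length $2$ give $|\omega(v,v')+\omega(v',v)|\le\eta$.

The vertical edges together with the path $(T,-2k),\dots,(T,2k)$ form a spanning tree of $H$. Choose $\phi:V(H)\to\mathbb R$ so that the antisymmetric function

$$
\bar\omega(v,v'):=\tfrac12\big(\omega(v,v')-\omega(v',v)\big)+\phi(v)-\phi(v')
$$

vanishes on this tree. The sum of $\bar\omega$ around any cycle of length at most $5$ has absolute value at most $\eta$.

Let $M_i$ be the maximum of $|\bar\omega|$ over the edges within level $i$. The non-tree edges within level $T$ join $(T,x)$ and $(T,-x)$ for $1\le x\le2k$, the last of them being horizontal. Write $\beta_x:=\bar\omega((T,x),(T,-x))$. The triangle through $(T,0)$ gives $|\beta_1|\le\eta$, and the successive quadrilaterals give $|\beta_{x+1}-\beta_x|\le\eta$. Hence $M_T\le2k\eta$.

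Each horizontal edge of level $i-1$ forms a cycle of length $4$ or $5$ with two vertical edges and $a_i$ horizontal edges of level $i$. Hence $M_{i-1}\le a_iM_i+\eta$. Since $\prod_ia_i=2^k$, we get

$$
M_i\le2^k(2k+T)\eta\le2^kn\eta\qquad\text{for all }i.
$$

Now put $\tilde u_{vv'}:=u_{vv'}-u_{vv}+\phi(v)-\phi(v')$. This vector vanishes on the edges $vv$. It has at most $4n$ other entries, each of absolute value at most $2^kn\eta+\eta/2\le2^{k+1}n\eta$. The difference $u-\tilde u$ is a function of $v$ plus a function of $v'$, so it is orthogonal to $\mathcal V$. Therefore

$$
1=\|u\|_2\le\|\tilde u\|_2\le2^{k+2}n^{3/2}\eta,
$$

which is (C.4).

*Step 4: the perturbed distribution.* Put $F:=\langle u,X-\theta\rangle/\sqrt{2n}$. Since $\|X-\theta\|_2^2\le\|X-\theta\|_1\le2n$, we have

$$
|F|\le1,\qquad\mathbb E_\mu F=0,\qquad\mathbb E_\mu F^2=\frac{\lambda}{2n}.
$$

Let $\mu':=e^F\mu/Z$, where $Z:=\mathbb E_\mu e^F\in[1,e]$. This distribution again has the form $\mu_y$, so $\mu'=\mu^{\theta'}$ for its mean $\theta'$. Moreover,

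$$
Z(\theta'-\theta)=\frac{\Sigma u}{\sqrt{2n}}+\mathbb E_\mu\big[(X-\theta)(e^F-1-F)\big].
$$

Using $|e^F-1-F|\le F^2$, $\|u\|_1\le\sqrt{5n}$, and (C.3), we obtain

$$
\|\theta'-\theta\|_1\le\big(\sqrt{5/2}+1\big)\lambda\le3n^34^{-k}=\delta_k.
$$

For the lower bound, note that $|F-\log Z|\le2$. Hence

$$
\|\mu'-\mu\|_1=\mathbb E_\mu\big|e^{F-\log Z}-1\big|\ge e^{-2}\,\mathbb E_\mu|F-\log Z|.
$$

Choose a cycle $\Gamma$ with $|\Gamma|\le5$ and $|u(\Gamma)|=\eta$. With probability at least $3/8$, the permutation $\pi$ fixes every vertex of $\Gamma$. Pair each such $\pi$ with the permutation obtained by inserting $\Gamma$. These pairs are disjoint. Within a pair, both masses are at least $8^{-5}\mu(\pi)$, and the two values of $F$ differ by $\eta/\sqrt{2n}$. The triangle inequality and (C.4) give

$$
\|\mu'-\mu\|_1\ge e^{-2}\cdot\frac38\cdot8^{-5}\cdot\frac{\eta}{\sqrt{2n}}\ge c_0\,2^{-k}n^{-2}=\frac{c_0}{\sqrt3}\,n^{-7/2}\sqrt{\delta_k}
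$$

for an absolute constant $c_0>0$.

**Statement 2.** Let $k$ be the least integer with $\delta_k\le\delta$. Then $k=O(\log(1/\delta))$, and $k\ge2$ because $\delta_1>1$. Since $n$ increases with $k$, we have $\delta_k\ge\delta_{k-1}/4>\delta/4$. Also, $n=O(\log^3(1/\delta))$.

For $N\ge n$, extend $\theta$ and $\theta'$ by zeros outside $G$ and by an identity block of size $N-n$. Any distribution on permutations with one of these means is supported on the perfect matchings of $G$, extended by fixed points. The maximum-entropy distributions are therefore those of Statement 1, and their distance is at least

$$
\frac c2\,n^{-7/2}\sqrt\delta=\Omega\!\left(\frac{\sqrt\delta}{\log^{11}(1/\delta)}\right).
$$

Finally, take $N=\lceil C\log^3(1/\delta)\rceil$ and $m=N^2$. For fixed $\gamma>0$, this lower bound exceeds $\mathrm{poly}(m,\log(1/\delta))\,\delta^{1/2+\gamma}$ for all sufficiently small $\delta$. $\square$
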